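# Stationary Multivariate Spatio-Temporal Regression from One Cross-Section: A Seven-Eigenvalue Threshold and Local Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate general nesting spatio-temporal (MGNST) model describes $K$ responses on $n$ regions through a spatial lag matrix $R$, a spatial error matrix $\Lambda$, a temporal autoregressive matrix $A$, and an error covariance $\Sigma$. Its known identifiability conditions use two waves of data, instruments, and an asymmetric weight matrix $W$. We study how far these requirements can be reduced when the process is Gaussian and stationary, has no regressors, and is observed at one date only.

For every $K$, seven distinct real eigenvalues of $W$ determine a generic parameter up to finitely many alternatives. Seven cannot be replaced by six. If $W$ is symmetric with at most six distinct eigenvalues and $K\ge 6$, then at a generic parameter the observationally equivalent values of $A$ contain a manifold of dimension $K(K-5)/2$. An eighth real eigenvalue, outside a finite exceptional set, generically leaves only the sign of $A$ undetermined.

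On connected contiguity graphs of bounded degree, generic parameters satisfying a norm constraint are estimable, up to this sign, at rate $n^{-1/2}$. When $R$ and $\Lambda$ are of small order $\tau$ and $K\ge2$, the local minimax squared risk for $A$ near a generic point lies between the orders $\min\{1,(n\tau^6)^{-1}\}$ and $\min\{1,(n\tau^{12})^{-1}\}$. The first order is exact under an explicit irregularity condition on the graph. The second is exact on regular graphs when $K\ge6$.

## 1. Introduction

Many regional outcomes are recorded by a survey that is conducted only once. The resulting maps are nevertheless produced by a process in which outcomes persist over time, affect one another, and spill over to neighboring regions. It is natural to ask how much of this process can be recovered from the maps alone.

Identification in spatial autoregressions is usually tied to the algebraic structure of the weight matrix (Bramoullé, Djebbari and Fortin, 2009; Kwok, 2019; Martellosio, 2022). Hayes and Levin (2024) show that identified network effects may still be hard to estimate. For multiple responses, Yang and Lee (2017) treat the spatial lag model. Nishii, Ohta and Tanaka (2026) add spatial errors and temporal autoregression to obtain the MGNST model. They condition on an observed previous wave, identify $R$ and $A$ by an instrumental-variable rank condition, and identify $\Lambda$ and $\Sigma$ when $I_n,W,W',W'W$ are linearly independent.

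A separate literature regards a cross-section as the equilibrium of a dynamic system (Whittle, 1962; Hanks, 2017). The stationary covariance of an unrestricted vector autoregression does not determine its transition matrix. Positive results have used sparsity (Young, Yeung and Raftery, 2019; Dettling et al., 2023; Liu, 2025) or non-Gaussian errors (Recke et al., 2026).

The closest earlier work is Schlicke (2026), on a continuous-time linear reaction–diffusion system with $K$ components. There the spatial spectrum of one snapshot generically determines the parameters up to a common positive factor, and Corollary 11 of that paper shows that $\binom{K+1}{2}+1$ wavenumbers suffice. The principle that spatial frequencies can replace observations over time is therefore not new, and our Proposition 2(a) is the MGNST counterpart of that corollary. The two models are different, and neither contains the other. Our main contributions are a sharp count that does not grow with $K$ and matching risk bounds. We know of no earlier result of either kind for this problem.

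This paper considers the stationary Gaussian MGNST model without regressors, observed once, and obtains three results.

First, for generic parameters, seven distinct real eigenvalues of $W$ give identification up to finitely many alternatives, whatever the number of responses. No lagged response, instrument, sparsity, or asymmetry of $W$ is needed. A nonexceptional eighth eigenvalue gives uniqueness up to the sign of $A$.

Second, the count is optimal. For every symmetric $W$ with at most six distinct eigenvalues and every $K\ge6$, the matrix $A$ is generically not even locally identified.

Third, we determine the cost of the missing wave under spatial dependence of small order $\tau$, locally around generic parameters and on connected graphs of bounded degree. For $K\ge2$, uniformly consistent estimation of $A$ requires $n\tau^6\to\infty$, and this suffices on sufficiently irregular graphs. On regular graphs with $K\ge6$, the necessary and sufficient condition is $n\tau^{12}\to\infty$.

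Section 2 explains the univariate case. Section 3 introduces the model and states the identifiability results. Section 4 gives an estimator and the risk bounds. Section 5 presents examples, and Section 6 discusses limitations. Proofs are collected in Appendices A–C.

## 2. Background on Equilibrium Cross-Sections

Consider the univariate model
$$
y_t=\rho Wy_t+X\beta+\alpha y_{t-1}+u_t,\qquad u_t=\lambda Wu_t+\epsilon_t,\qquad \epsilon_t\sim N(0,\sigma^2I_n).
$$
Its stationary mean is $\{(1-\alpha)I_n-\rho W\}^{-1}X\beta$. This depends on the parameters only through the long-run coefficients $\rho/(1-\alpha)$ and $\beta/(1-\alpha)$, so the mean does not reveal $\alpha$. See LeSage and Pace (2009) for the equilibrium interpretation of spatial regressions.

The covariance contains more information. If $v'W=zv'$ with $z$ real and $\|v\|=1$, then $v'y_t$ is a scalar autoregression. Its stationary variance $F(z)$ satisfies
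$$
\sigma^2/F(z)=(1-\lambda z)^2(1-\alpha-\rho z)(1+\alpha-\rho z). \tag{1}
$$
Generically, the double root gives $\lambda$, and the simple roots $(1\mp\alpha)/\rho$ give $\rho$ and $|\alpha|$.

With $K$ responses, $F$ becomes a rational matrix function whose denominator has degree $K^2+3K$. Interpolation therefore uses a number of eigenvalues that is quadratic in $K$. The next section shows that a fixed number is enough.

## 3. Multivariate Spatio-Temporal Regression Observed Once

### 3.1 The stationary MGNST model

Let $W$ be a known real $n\times n$ matrix, and put $S_R=I_{Kn}-R\otimes W$ and $S_\Lambda=I_{Kn}-\Lambda\otimes W$. The MGNST model without regressors is
$$
S_R\,y_t=(A\otimes I_n)y_{t-1}+S_\Lambda^{-1}\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}N(0,\Sigma\otimes I_n),\quad t\in\mathbb Z. \tag{2}
$$
Write $\theta=(R,\Lambda,A,\Sigma)\in\mathbb R^q$, where $d=K(K+1)/2$ and $q=3K^2+d$. Let $\Theta_W$ be the open set on which $\Sigma$ is positive definite, $S_R$ and $S_\Lambda$ are nonsingular, and $S_R^{-1}(A\otimes I_n)$ has spectral radius below one.

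We observe the stationary solution at one date. The observation is $y\sim N(0,V_\theta)$, where $V_\theta$ is the unique solution of
$$
S_RVS_R'-(A\otimes I_n)V(A\otimes I_n)'=S_\Lambda^{-1}(\Sigma\otimes I_n)S_\Lambda^{-T}. \tag{3}
$$
Two points of $\Theta_W$ are **equivalent** if they give the same $V_\theta$. The point $\theta^-=(R,\Lambda,-A,\Sigma)$ is always equivalent to $\theta$. A property is **generic** if it holds outside the zero set of a nonzero polynomial in $\theta$.

For complex $z$, let $S(z)=I_K-zR$ and $T(z)=I_K-z\Lambda$. Define an operator on the $d$-dimensional space of symmetric matrices, and three associated functions, by
$$
\begin{aligned}
\mathcal L(z)[X]&=S(z)XS(z)'-AXA', & N(z)&=T(z)^{-1}\Sigma\,T(z)^{-T},\\
F_\theta(z)&=\mathcal L(z)^{-1}[N(z)], & h_\theta(z)&=\det\mathcal L(z)\,\{\det T(z)\}^2 .
\end{aligned}\tag{4}
$$
Transposes are taken without conjugation. The polynomial $h_\theta$ has degree at most $K^2+3K$. By Cramer's rule, $h_\theta F_\theta$ is a polynomial matrix of degree at most $K^2+3K-4$.

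Let $\theta\in\Theta_W$, and let $v$ be a real unit vector with $v'W=\omega v'$. Then $(I_K\otimes v')S_R=S(\omega)(I_K\otimes v')$, and similarly for $S_\Lambda$. Hence $S(\omega)$ and $T(\omega)$ are nonsingular, and $(I_K\otimes v')y_t$ is a stable vector autoregression with transition matrix $S(\omega)^{-1}A$. It follows that
$$
h_\theta(\omega)\ne0,\qquad (I_K\otimes v')V_\theta(I_K\otimes v)=F_\theta(\omega). \tag{5}
$$
If $W$ is symmetric, orthogonal eigenvectors give independent autoregressions. In that case the values of $F_\theta$ at the eigenvalues of $W$ also determine $V_\theta$.

### 3.2 Identifiability of the parameters from one cross-section

**Proposition 1**: (The seven-eigenvalue threshold)

(a) *Let $K\ge1$, and suppose that $W$ has at least seven distinct real eigenvalues. A generic $\theta\in\Theta_W$ has nonsingular Fisher information and is equivalent to only finitely many points.*

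(b) *Let $K\ge6$, and suppose that $W$ is symmetric with at most six distinct eigenvalues. For generic $\theta\in\Theta_W$, the temporal matrices of the points equivalent to $\theta$ contain a manifold of dimension $K(K-5)/2$ through $A$.*

Each eigenvalue supplies $d$ equations, and $q/d$ increases to seven as $K\to\infty$. Part (a) shows that this count is attained for every choice of the seven eigenvalues.

For global uniqueness we use the following condition, which excludes cancellation of poles.

> **(C)** The polynomial $h_\theta$ has $K(K+1)$ simple roots and $K$ double roots, and it is the least common denominator of the entries of $F_\theta$.

**Proposition 2**: (Identifiability up to the sign of $A$)

(a) *Condition (C) is generic. If $\theta\in\Theta_W$ satisfies (C) and $W$ has more than $K^2+3K$ distinct real eigenvalues, then only $\theta$ and $\theta^-$ are equivalent to $\theta$.*

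(b) *For every $K$ and all distinct real $\omega_1,\dots,\omega_7$, there is a finite set $\mathcal E\supset\{\omega_1,\dots,\omega_7\}$ with the following property. If $W$ has these seven eigenvalues and a real eigenvalue outside $\mathcal E$, then for generic $\theta\in\Theta_W$ only $\theta$ and $\theta^-$ are equivalent to $\theta$.*

Appendix A proves both propositions. Propositions 1(a) and 2 use only the covariance, so they still identify $\theta$ when bounded nonrandom regressors are added to Eq. (2). The sign can be fixed by a restriction such as $\operatorname{tr}A>0$. Genericity cannot be omitted: if $R=\Lambda=0$, the distribution supplies only $d$ equations for $(A,\Sigma)$.

## 4. Estimation and Minimax Lower Bounds

In this section, $W=D^{-1}\Gamma$, where $\Gamma$ is the adjacency matrix of a connected undirected graph on $n\ge2$ regions and $D$ is its diagonal degree matrix. All degrees are at most a fixed number $\Delta$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

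Such a $W$ is diagonalizable with eigenvalues in $[-1,1]$. Hence $\Theta_W$ contains
$$
\Theta_0=\{\theta:\ \|R\|_2+\|A\|_2<1,\ \|\Lambda\|_2<1,\ \Sigma\succ0\}.
$$

### 4.1 Estimation procedure

For a compact set $\mathcal T\subset\Theta_0$, take a measurable least squares estimator
$$
\hat\theta\in\arg\min_{\theta\in\mathcal T}\|yy'-V_\theta\|. \tag{6}
$$
Its error is measured by $\operatorname{dist}(\hat\theta,\theta)=\min\{\|\hat\theta-\theta\|,\|\hat\theta-\theta^-\|\}$.

**Proposition 3**: (Root-$n$ estimation)

*Let $\theta\in\Theta_0$ be generic, and let $\mathcal T\subset\Theta_0$ be a compact set containing it. Then $E_\theta\operatorname{dist}(\hat\theta,\theta)^2\le C/n$, where $C$ depends only on $\theta$, $\mathcal T$, and $\Delta$.*

### 4.2 Minimax risk under weak spatial dependence

Information about $A$ disappears with the spatial dependence. To quantify this, put $\theta(\tau)=(\tau R,\tau\Lambda,A,\Sigma)$ for $0<\tau\le1$. For a closed ball $\mathcal B\subset\Theta_0$, define
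$$
\mathcal R(W,\tau)=\inf_{\hat A}\ \sup_{\theta\in\mathcal B}\ E_{\theta(\tau)}\|\hat A-A\|^2. \tag{7}
$$
The estimator may use $y$, $W$, $\tau$, and $\mathcal B$.

We call the graph **$\delta$-irregular** if, for all real coefficients $c_{ab}$,
$$
\Big\|\sum_{a+b\le3}c_{ab}\,W^a(W')^b\Big\|^2\ \ge\ \delta\,n\sum_{a+b\le3}c_{ab}^2. \tag{8}
$$
This is a quantitative, third-order analogue of the linear-independence condition of Nishii, Ohta and Tanaka (2026).

**Proposition 4**: (Local minimax risk for $A$)

*Let $K\ge2$, let $\theta_0\in\Theta_0$ be generic, and let $\mathcal B$ be a sufficiently small closed ball of positive radius centered at $\theta_0$. There are positive constants $c,C,\tau_0$, depending only on $\mathcal B$, $\Delta$, and in part (c) on $\delta$, such that the following hold for $0<\tau\le\tau_0$.*

(a) *For every connected graph with degrees at most $\Delta$,*
$$
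c\min\Big\{1,\frac1{n\tau^{6}}\Big\}\ \le\ \mathcal R(W,\tau)\ \le\ C\min\Big\{1,\frac1{n\tau^{12}}\Big\}.
$$

(b) *If the graph is also regular and $K\ge6$, then $\mathcal R(W,\tau)\ge c\min\{1,(n\tau^{12})^{-1}\}$.*

(c) *If the graph is also $\delta$-irregular for some $\delta>0$, then $\mathcal R(W,\tau)\le C\min\{1,(n\tau^{6})^{-1}\}$.*

Section 5.1 gives graphs satisfying Eq. (8), so neither exponent in part (a) can be improved in general. The lower bounds extend to every parameter set containing $\mathcal B$. By contrast, if the previous wave is observed, then even at $\tau=0$ the estimation of $A$ is an ordinary multivariate regression with $n$ observations.

Propositions 3 and 4 are proved in Appendices B and C.

## 5. Analysis of Examples

### 5.1 Rings and lattices

For a connected graph of diameter $m$, the matrices $I_n,W,\dots,W^m$ are linearly independent, so $W$ has at least $m+1$ distinct eigenvalues. Proposition 1(a) therefore covers every connected contiguity graph of diameter at least six. For $K=2$, Proposition 2(a) covers diameter at least ten. This includes the $20\times20$ and $30\times30$ queen lattices used by Nishii, Ohta and Tanaka (2026).

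A ring of 11 regions has six distinct eigenvalues, and a ring of 12 has seven. For every $K\ge6$, generic local identification fails on the first and holds on the second. Size alone does not help: the Hamming graph on $\{1,\dots,s\}^5$ has six distinct eigenvalues for every $s\ge2$.

One fixed weight matrix can give generic uniqueness up to sign for all $K$. Consider the eight-dimensional simplex of nonnegative, symmetric, row-standardized $19\times19$ circulants with zero diagonal. Eight of their nine nontrivial Fourier eigenvalues are affine coordinates on this simplex, because the zero trace determines the ninth. The exceptional eight-tuples in Proposition 2(b) form a null set for each $K$ (Appendix A). Almost every such circulant therefore works for all $K$ simultaneously.

Rings and toroidal lattices are regular and fall under Proposition 4(b). For part (c), take a ring of $4m$ regions, $m\ge2$, and attach one pendant region to every fourth region. Lemma B2(b) shows that this graph is $\delta$-irregular with $\delta$ independent of $m$. For $K\ge6$, this modification reduces the required number of regions from order $\tau^{-12}$ to order $\tau^{-6}$.

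### 5.2 Adding a space-time lag

The positive results depend on the particular form of the MGNST model. Suppose that $A\otimes I_n$ in Eq. (2) is replaced by $\mathcal A=A\otimes I_n+B\otimes W$, with $B$ unknown. For real $u$,
$$
(S_R+u\mathcal A)V(S_R+u\mathcal A)'-(\mathcal A+uS_R)V(\mathcal A+uS_R)'=(1-u^2)(S_RVS_R'-\mathcal AV\mathcal A').
$$
Let $G=(I_K+uA)^{-1}$, and multiply by $G\otimes I_n$ on the left and its transpose on the right. The same $V$ then solves the stationary covariance equation for
$$
\begin{gathered}
R_u=G(R-uB),\qquad A_u=G(A+uI_K),\qquad B_u=G(B-uR),\\
\Lambda_u=G\Lambda G^{-1},\qquad \Sigma_u=(1-u^2)G\Sigma G'.
\end{gathered}
$$
For small $u$, these parameters remain stationary, and $dA_u/du=I_K-A^2$ at $u=0$. Thus, in the enlarged model without regressors, $A$ is not locally identified for any $W$ whenever $A^2\ne I_K$.

## 6. Conclusion and Discussion

Under stationarity and for generic parameters, one cross-section identifies all four MGNST matrices up to finitely many alternatives once $W$ has seven distinct real eigenvalues. No smaller number works for all $K$ and $W$. Under weak spatial dependence, the local risk bounds show that the second wave remains very valuable, particularly on regular maps.

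Stationarity is an additional assumption that the conditional analysis of Nishii, Ohta and Tanaka (2026) does not need. Their fitted model for the Kansai data has an autoregressive coefficient above one, and we make no claim about those data. Our generic statements concern the full model and need not hold on its restricted submodels. The upper bounds in Proposition 4 are local, and computing Eq. (6) is a nonconvex problem.

We have not proved that seven eigenvalues already give uniqueness up to sign, nor determined the set $\mathcal E$. The exact threshold and the exact exponent on regular graphs remain open for $2\le K\le5$. So does the exponent on nearly regular graphs, such as lattices with a boundary.

## Appendix A: Proofs of Propositions 1 and 2

We use the following standard facts (Bochnak, Coste and Roy, 1998, Chapter 2).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
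- Semialgebraic maps do not increase dimension, and injective ones preserve it.
- A discrete semialgebraic set is finite.
- A semialgebraic subset of $\mathbb R^q$ with empty interior has dimension below $q$ and lies in the zero set of a nonzero polynomial.

Also, a matrix of rational functions attains its maximal rank generically. A full-rank statement may therefore be checked at one point of its domain, which need not lie in $\Theta_W$. A dot denotes a directional derivative with respect to $\theta$.

**Lemma A1.** *Let $\phi_m(\theta)$ consist either of the values of $F_\theta$ at $m$ fixed distinct real points, or of its Taylor coefficients of orders $0,\dots,m-1$ at zero. For generic $\theta$:*

(a) *the derivative of $\phi_7$ is injective;*

(b) *the kernel of the derivative of $\phi_6$ contains no nonzero direction with $\dot A=0$.*

**Proof.** Let $\pi$ be the monic polynomial with the $m$ given roots, or $\pi(z)=z^m$ in the Taylor case. Take $\Sigma=I_K$ and diagonal $R,\Lambda,A$ with nonzero diagonal entries $\rho_k,\lambda_k,\alpha_k$. Put
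$$
s_k=1-\rho_kz,\qquad t_k=1-\lambda_kz,\qquad g_{k\ell}=s_ks_\ell-\alpha_k\alpha_\ell,\qquad g_k=g_{kk}.
$$
The roots of $g_k$ are $z_k^\pm=(1\mp\alpha_k)/\rho_k$, and $s_k(z_k^\pm)=\pm\alpha_k$. Choose the diagonal entries generically, so that the $3K$ numbers $z_k^\pm$ and $1/\lambda_k$ are distinct and nonzero, and $h_\theta$ has no root in common with $\pi$.

At this point $F_\theta=\operatorname{diag}\{1/(t_k^2g_k)\}$. Differentiating $SFS'-AFA'=N$ gives
$$
g_{k\ell}\dot F_{k\ell}
=\frac{zs_\ell\dot\rho_{k\ell}+\alpha_\ell\dot\alpha_{k\ell}}{t_\ell^2g_\ell}
+\frac{zs_k\dot\rho_{\ell k}+\alpha_k\dot\alpha_{\ell k}}{t_k^2g_k}
+\frac{z\dot\lambda_{k\ell}}{t_kt_\ell^2}
+\frac{z\dot\lambda_{\ell k}}{t_k^2t_\ell}
+\frac{\dot\sigma_{k\ell}}{t_kt_\ell}. \tag{9}
$$

We first show that if the right-hand side vanishes identically, then all its dotted coefficients vanish. The absence of poles at $z_\ell^\pm$ gives $\pm z_\ell^\pm\dot\rho_{k\ell}+\dot\alpha_{k\ell}=0$. Since $z_\ell^++z_\ell^-=2/\rho_\ell\ne0$, we obtain $\dot\rho_{k\ell}=\dot\alpha_{k\ell}=0$. Likewise $\dot\rho_{\ell k}=\dot\alpha_{\ell k}=0$. The highest-order poles at $1/\lambda_\ell$ and $1/\lambda_k$ then give $\dot\lambda_{k\ell}=\dot\lambda_{\ell k}=0$, and finally $\dot\sigma_{k\ell}=0$. This argument also covers $k=\ell$.

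Every term on the right of Eq. (9) is $O(z^{-2})$ at infinity. For $k\ne\ell$, the common denominator $t_k^2t_\ell^2g_kg_\ell$ has degree eight, so the numerator $p_{k\ell}$ has degree at most six. For $k=\ell$, the denominator $t_k^3g_k$ has degree five, so $p_{kk}$ has degree at most three.

For a direction in the kernel of the derivative of $\phi_m$, the polynomial $\pi$ divides every $p_{k\ell}$. If $m=7$, all numerators vanish, which proves (a).

If $m=6$, then $p_{kk}=0$ and $p_{k\ell}=c_{k\ell}\pi$ for $k\ne\ell$, with constants $c_{k\ell}$. Suppose that $\dot A=0$, and put $\psi_k=\pi/(zt_k^2g_k)$. Evaluating $p_{k\ell}$ at $z_\ell^\pm$ gives $c_{k\ell}\psi_k(z_\ell^\pm)=\pm\alpha_\ell\dot\rho_{k\ell}$. Therefore
$$
c_{k\ell}\{\psi_k(z_\ell^+)+\psi_k(z_\ell^-)\}=0.
$$
The expression in braces is a rational function of the diagonal entries. It is not identically zero, because it equals $2\psi_k(1/\rho_\ell)$ at $\alpha_\ell=0$. For generic diagonal entries we thus have $c_{k\ell}=0$ for all $k\ne\ell$, which proves (b). ∎

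The next proof uses the classical fact that its eigenvalues and eigenvectors determine a matrix polynomial with simple spectrum and invertible leading coefficient up to a constant left factor (Gohberg, Lancaster and Rodman, 1982). We include the argument.

**Lemma A2.** *Suppose that $\theta$ satisfies (C) and $\tilde\theta\in\mathbb R^q$. If $F_\theta=F_{\tilde\theta}$ at more than $K^2+3K$ points where $h_\theta h_{\tilde\theta}\ne0$, then $\tilde\theta\in\{\theta,\theta^-\}$.*

**Proof.** A tilde marks the objects associated with $\tilde\theta$. The polynomial matrix
$$
h_\theta\{\tilde T\,\tilde{\mathcal L}[F_\theta]\,\tilde T'-\tilde\Sigma\}
$$
has degree at most $K^2+3K$ and vanishes at the given points. It is therefore zero, so $F_{\tilde\theta}=F_\theta=:F$ identically.

By (C), $h_\theta$ divides $h_{\tilde\theta}$ and has the largest possible degree. The two polynomials are thus proportional. In particular, $\det\mathcal L$ and $\det\tilde{\mathcal L}$ have degree $2d$, so $R$ and $\tilde R$ are nonsingular. The polynomials $\det T$ and $\det\tilde T$ have degree $K$, and their squares divide $h_\theta$. Each has a simple zero at each double root of $h_\theta$. Consequently, the zeros of both $\det\mathcal L$ and $\det\tilde{\mathcal L}$ are exactly the $2d$ simple roots.

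Let $z_0$ be a simple root, and let $Z\ne0$ be the residue of $F$ there. Since $N$ and $\tilde N$ are analytic at $z_0$,
$$
\mathcal L(z_0)[Z]=\tilde{\mathcal L}(z_0)[Z]=0.
$$
The kernel of $\mathcal L(z_0)$ is one-dimensional, and the residue of the simple pole of $\mathcal L^{-1}$ has its range in that kernel. Hence $\tilde{\mathcal L}\mathcal L^{-1}$ has no pole at $z_0$, and so has no poles at all. At infinity it tends to $X\mapsto GXG'$, where $G=\tilde RR^{-1}$. By Liouville's theorem,
$$
\tilde{\mathcal L}(z)[X]=G\,\mathcal L(z)[X]\,G'.
$$

Comparing the coefficients of $z$ gives $HX+XH'=0$ for every symmetric $X$, where $H=\tilde R^{-1}(I_K-G)$. Taking $X=xx'$ shows that $Hx=0$ for every $x$. Thus $G=I_K$, $\tilde R=R$, and $\tilde{\mathcal L}=\mathcal L$. The constant term now gives $\tilde Ax=\pm Ax$ for each $x$. A vector space is not the union of two proper subspaces, so $\tilde A=\pm A$.

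It follows that $\tilde N=N$, and evaluation at zero gives $\tilde\Sigma=\Sigma$. At a double root $z_0$, the operator $\mathcal L(z_0)$ is invertible, so $N$ has a double pole with leading coefficient $Z\neq0$. Since $TN=\Sigma T^{-T}$ has at most a simple pole, $T(z_0)Z=0$. Likewise $\tilde T(z_0)Z=0$. Thus $\Lambda$ and $\tilde\Lambda$ share an eigenvector for each of the $K$ distinct eigenvalues $1/z_0$, and $\tilde\Lambda=\Lambda$. ∎

**Proof of Proposition 1.** (a) Let $\phi=\phi_7$ be evaluation at seven real eigenvalues $\omega_1,\dots,\omega_7$. Its domain
$$
\mathcal D=\{\theta:h_\theta(\omega_j)\ne0,\ j=1,\dots,7\}
$$
contains $\Theta_W$. By Eq. (5), $\phi(\theta)$ is a linear function of $V_\theta$. Lemma A1(a) shows that generically $\dot V\ne0$ in every nonzero direction. The Fisher information $\frac12\operatorname{tr}\{(V^{-1}\dot V)^2\}$ is then positive.

Let $\mathcal N\subset\mathcal D$ be the set where the derivative of $\phi$ is not injective. Then $\dim\phi(\mathcal N)\le\dim\mathcal N<q$. The set $\phi^{-1}(\phi(\mathcal N))$ has empty interior. Otherwise it would contain an open set on which $\phi$ is injective, and $\phi(\mathcal N)$ would have dimension $q$.

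For generic $\theta$, the fiber $\phi^{-1}(\phi(\theta))$ therefore avoids $\mathcal N$. It is discrete and semialgebraic, hence finite, and it contains every point equivalent to $\theta$.

(b) Choose six distinct real points that include all eigenvalues of $W$. Near a generic $\theta$, the map $\phi_6$ has constant rank, at most $6d$. Its fiber is locally a manifold of dimension at least $q-6d=K(K-5)/2$, whose tangent space is the kernel of the derivative. Since $W$ is symmetric and $\Theta_W$ is open, nearby points of this fiber are equivalent to $\theta$. By Lemma A1(b), the projection of the fiber onto the $A$ coordinate is an immersion at $\theta$. ∎

**Proof of Proposition 2.** (a) The uniqueness statement follows from Eq. (5) and Lemma A2.

For genericity, put $h^\circ=\det\mathcal L\,\det T$ and $p=h_\theta\,\mathbf 1'F_\theta\mathbf 1$. Condition (C) holds if $h^\circ$ has degree $2d+K$, has distinct roots, and shares no root with $p$. These requirements say that a leading coefficient, a discriminant, and a resultant are nonzero. All three are polynomials in $\theta$, so one example suffices.

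Take $R=I_K$, $\Lambda=\operatorname{diag}\{1/(k+2)\}$, and $A=\operatorname{diag}(\alpha_k)$, where the $\alpha_k$ are reciprocals of distinct primes. Let $\Sigma$ have no zero entry. Then
$$
F_{k\ell}=\frac{\sigma_{k\ell}}{t_kt_\ell g_{k\ell}},\qquad \det\mathcal L=\prod_{k\le\ell}g_{k\ell}.
$$
The roots $1\pm\sqrt{\alpha_k\alpha_\ell}$, $k\le\ell$, and $3,\dots,K+2$ are all distinct. The function $\mathbf 1'F\mathbf 1$ has a simple pole at each root of the first kind and a double pole at each root of the second kind. Hence $p$ vanishes at none of them.

(b) Use $\phi$ and $\mathcal D$ as above. Let $\mathcal Z$ be the set of $(\theta,\omega)\in\mathcal D\times\mathbb R$ for which some $\tilde\theta\in\mathcal D\setminus\{\theta,\theta^-\}$ satisfies
$$
\phi(\tilde\theta)=\phi(\theta),\qquad h_\theta(\omega)h_{\tilde\theta}(\omega)\ne0,\qquad F_{\tilde\theta}(\omega)=F_\theta(\omega).
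$$
A generic $\theta$ satisfies (C) and has a finite fiber under $\phi$. By Lemma A2, each candidate $\tilde\theta$ in that fiber allows only finitely many $\omega$. By Fubini's theorem, the semialgebraic set $\mathcal Z$ is null.

Let $\mathcal E_0$ be the set of $\omega$ for which $\{\theta:(\theta,\omega)\in\mathcal Z\}$ has nonempty interior. It is semialgebraic and, again by Fubini's theorem, null. It is therefore finite. Put $\mathcal E=\mathcal E_0\cup\{\omega_1,\dots,\omega_7\}$. For $\omega\notin\mathcal E$, a generic $\theta$ has $(\theta,\omega)\notin\mathcal Z$, and Eq. (5) gives the claim.

The condition $\omega\in\mathcal E$ is jointly semialgebraic in $(\omega_1,\dots,\omega_7,\omega)$. The exceptional eight-tuples thus form a null set, as used in Section 5.1. ∎

## Appendix B: Expansion of the covariance matrix

Let $W$ be as in Section 4, and let $\mathcal T\subset\Theta_0$ be compact. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\tau$, or the graph, except through $\Delta$ and, where Eq. (8) is assumed, $\delta$.

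The matrix $\bar W=D^{1/2}WD^{-1/2}$ is symmetric, with eigenvalues $\omega_1,\dots,\omega_n\in[-1,1]$, now listed with multiplicity. Hence $\|W^a\|_2\le\sqrt\Delta$ for every $a\ge0$.

The convex hull of $\{\theta,\theta^-:\theta\in\mathcal T\}$ is a compact subset of $\Theta_0$. Choose $\varrho>1$ such that $\varrho\|R\|_2+\|A\|_2<1$ and $\varrho\|\Lambda\|_2<1$ on this hull. For $|z|,|w|\le\varrho$, define
$$
\Psi_j(z)=\{S(z)^{-1}A\}^jS(z)^{-1}T(z)^{-1},\qquad
\Phi(z,w)=\sum_{j\ge0}\Psi_j(z)\Sigma\Psi_j(w)'=\sum_{a,b\ge0}\Phi_{ab}(\theta)z^aw^b.
$$
The series in $j$ converges geometrically, and $\Phi$ is analytic jointly in $(z,w,\theta)$. It satisfies
$$
S(z)\Phi S(w)'-A\Phi A'=T(z)^{-1}\Sigma\,T(w)^{-T}. \tag{10}
$$
Thus $\Phi(z,z)=F_\theta(z)$ and $\Phi_{ba}=\Phi_{ab}'$. Solving Eq. (10) recursively shows that each $\Phi_{ab}$ is rational in $\theta$.

The moving-average representation of Eq. (2) gives
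$$
V_{\theta(\tau)}=\sum_{a,b\ge0}\tau^{a+b}\,\Phi_{ab}(\theta)\otimes W^a(W')^b. \tag{11}
$$
The function $\Phi$ is unchanged by $\theta\mapsto\theta^-$. Cauchy's estimates therefore give, for $\theta,\tilde\theta\in\mathcal T$,
$$
\|\Phi_{ab}(\theta)\|\le C\varrho^{-a-b},\qquad
\|\Phi_{ab}(\tilde\theta)-\Phi_{ab}(\theta)\|\le C\varrho^{-a-b}\operatorname{dist}(\tilde\theta,\theta). \tag{12}
$$

Two consequences will be used. First, $cI\preceq V_{\theta(\tau)}\preceq CI$. The upper bound follows from Eqs. (11) and (12). The lower bound holds because $V_{\theta(\tau)}$ dominates the covariance of $S_{\tau R}^{-1}S_{\tau\Lambda}^{-1}\epsilon_t$, and $\|S_{\tau R}\|_2,\|S_{\tau\Lambda}\|_2\le1+\sqrt\Delta$.

Second, split $U=V_{\tilde\theta(\tau)}-V_{\theta(\tau)}$ as $U_{\le J}+U_{>J}$, according to whether $a+b\le J$ in Eq. (11). Then
$$
\|U_{>J}\|\le C\sqrt n\,\tau^{J+1}\operatorname{dist}(\tilde\theta,\theta). \tag{13}
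$$

**Lemma B1.** *Let $\chi_J(\theta)=(\Phi_{ab}(\theta))_{a+b\le J}$. For generic $\theta$:*

(a) *the kernel of the derivative of $\chi_2$ contains no nonzero direction with $\dot A=0$;*

(b) *the derivative of $\chi_3$ is injective.*

**Proof.** Take $\Lambda=0$, $\Sigma=I_K$, and diagonal $R,A$ with $0<\alpha_k<1$. Choose them so that the numbers $x_k=\rho_k/(1-\alpha_k^2)$ are distinct and nonzero. Differentiating Eq. (10) and setting $w=0$ gives
$$
(1-\alpha_k\alpha_\ell-\rho_kz)\,[\dot\Phi(z,0)]_{k\ell}
=\frac{z\dot\rho_{k\ell}+\alpha_\ell\dot\alpha_{k\ell}}{(1-\alpha_\ell^2)(1-x_\ell z)}
+\frac{\alpha_k\dot\alpha_{\ell k}}{(1-\alpha_k^2)(1-x_kz)}
+\dot\sigma_{k\ell}+z\dot\lambda_{k\ell}.
$$

(a) Here the right-hand side is $O(z^3)$ at zero and $\dot A=0$. The coefficient of $z^2$ gives $\dot\rho_{k\ell}=0$. The coefficients of $z$ and $1$ then give $\dot\lambda_{k\ell}=\dot\sigma_{k\ell}=0$.

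(b) Now the right-hand side is $O(z^4)$. For $j=2,3$, its coefficient of $z^j$ has the form $\mu x_\ell^j+\nu x_k^j$, where $\mu$ does not depend on $j$ and $\nu=\alpha_k\dot\alpha_{\ell k}/(1-\alpha_k^2)$. For $k\ne\ell$, these two equations force $\nu=0$. Thus $\dot A$ is diagonal.

At a diagonal point, $[\dot\Phi]_{kk}$ involves only the $(k,k)$ entries of the direction. It is the derivative of the scalar solution
$$
\frac{\sigma_{kk}}{(1-\lambda_kz)(1-\lambda_kw)\{(1-\rho_kz)(1-\rho_kw)-\alpha_k^2\}}.
$$
In the logarithm of this function, the coefficients of $z^2$ and $zw$ are $(x_k^2+\lambda_k^2)/2$ and $x_k^2\alpha_k^2$. Both have zero derivative. Since $\lambda_k=0$, we obtain $\dot x_k=0$ and then $\dot\alpha_{kk}=0$. Hence $\dot A=0$, and the argument for (a) finishes the proof. ∎

**Lemma B2.**

(a) *For each $J$, there are $n_0$ and $C$, depending only on $J$ and $\Delta$, such that every real polynomial $p(z)=\sum_{s\le J}p_sz^s$ satisfies $\max_sp_s^2\le Cn^{-1}\sum_ip(\omega_i)^2$ when $n\ge n_0$.*

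(b) *The ring with pendant regions in Section 5.1 satisfies Eq. (8) with $\delta>0$ independent of $m$.*

**Proof.** (a) Put $\varepsilon^2=n^{-1}\sum_ip(\omega_i)^2=n^{-1}\|p(\bar W)\|^2$. Some row $i$ of $p(\bar W)$ has norm at most $\varepsilon$. For large $n$, connectedness and the degree bound give a vertex $j$ at distance exactly $s$ from $i$, for each $s\le J$.

The entry $(\bar W^a)_{ij}$ is zero for $a<s$, at least $\Delta^{-s}$ for $a=s$, and always in $[0,1]$. Hence
$$
|p_s|\le\Delta^s\Big(\varepsilon+\sum_{a>s}|p_a|\Big).
$$
Downward induction on $s$ proves the claim.

(b) Let $H=\sum_{a+b\le3}c_{ab}W^a(W')^b$. A path $i_0,\dots,i_s$ of length $s\le3$ along the ring is the unique shortest path between its endpoints. Let its degrees be $d_0,\dots,d_s$. The $(i_0,i_s)$ entry of $W^a(W')^b$ is zero for $a+b<s$, equals $d_a/(d_0\cdots d_s)$ for $a+b=s$, and always lies in $[0,1]$.

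The degree vectors are the initial segments of the four cyclic shifts of $(3,2,2,2)$, and these span $\mathbb R^{s+1}$. Each shift occurs $m=n/5$ times, so for one occurrence the corresponding entry of $H$ is at most $\|H\|/\sqrt m$ in absolute value. Therefore
$$
\max_{a+b=s}|c_{ab}|\le C\Big(n^{-1/2}\|H\|+\sum_{a+b>s}|c_{ab}|\Big).
$$
Downward induction again proves the claim. ∎

## Appendix C: Proofs of the risk bounds

**Lemma C1.** *Let $\theta\in\mathcal T$, and suppose that*
$$
\|V_{\tilde\theta(\tau)}-V_{\theta(\tau)}\|\ge c\sqrt n\,\tau^J\operatorname{dist}(\tilde\theta,\theta)\qquad\text{for all }\tilde\theta\in\mathcal T. \tag{14}
$$
*Then a minimizer $\hat\theta$ of $\|yy'-V_{\tilde\theta(\tau)}\|$ over $\tilde\theta\in\mathcal T$ satisfies $E_{\theta(\tau)}\operatorname{dist}(\hat\theta,\theta)^2\le C/(n\tau^{2J})$.*

**Proof.** Put $\Xi=yy'-V_{\theta(\tau)}$ and $U=V_{\hat\theta(\tau)}-V_{\theta(\tau)}$. The minimizing property gives $\|U\|^2\le2\langle\Xi,U\rangle$. The variance formula for Gaussian quadratic forms gives $E\langle\Xi,H\rangle^2\le C\|H\|^2$ for every fixed matrix $H$.

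By Eqs. (13) and (14), $\|U_{>J}\|\le C\|U\|$, and hence $\|U_{\le J}\|\le C\|U\|$. The matrix $U_{\le J}$ lies in a nonrandom space of dimension at most $K^2(J+1)^2$. Let $\zeta_1$ be the norm of the projection of $\Xi$ onto this space. Then $E\zeta_1^2\le C$ and $|\langle\Xi,U_{\le J}\rangle|\le C\zeta_1\|U\|$.

Next, with $e_k$ the coordinate vectors of $\mathbb R^K$, put
$$
\zeta_2=n^{-1/2}\sum_{a,b\ge0}\ \sum_{k,\ell}\varrho^{-a-b}\,\big|\langle\Xi,\ e_ke_\ell'\otimes W^a(W')^b\rangle\big|.
$$
Minkowski's inequality gives $E\zeta_2^2\le C$. By Eqs. (12) and (14),
$$
|\langle\Xi,U_{>J}\rangle|\le C\zeta_2\sqrt n\,\tau^{J+1}\operatorname{dist}(\hat\theta,\theta)\le C\zeta_2\|U\|.
$$
Thus $\|U\|\le C(\zeta_1+\zeta_2)$ and $E\|U\|^2\le C$. Equation (14) gives the result. ∎

To verify Eq. (14), write $\bar W=O\operatorname{diag}(\omega_i)O'$ with $O$ orthogonal, and put $Q=O'D^{1/2}$. The rows of $Q$ are left eigenvectors of $W$ with norm at least one, and $\|Q\|_2^2\le\Delta$. Apply Eq. (5) to each row, and retain the corresponding $n$ disjoint blocks of $(I_K\otimes Q)U(I_K\otimes Q)'$. This gives
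$$
\Delta^2\,\|V_{\tilde\theta(\tau)}-V_{\theta(\tau)}\|^2\ \ge\ \sum_{i=1}^n\|F_{\tilde\theta}(\tau\omega_i)-F_\theta(\tau\omega_i)\|^2. \tag{15}
$$

**Proof of Proposition 3.** Take $\tau=1$. Since $\mathcal T$ is bounded, it suffices to consider large $n$.

The matrix $h_\theta h_{\tilde\theta}(F_{\tilde\theta}-F_\theta)$ is polynomial of degree at most $2(K^2+3K)$. The factor $|h_\theta h_{\tilde\theta}|$ is bounded above and away from zero on $[-1,1]$, uniformly over $\mathcal T$. Lemma B2(a) and Eq. (15) therefore yield
$$
\|V_{\tilde\theta}-V_\theta\|\ge c\sqrt n\,\sup_{z\in[-1,1]}\|F_{\tilde\theta}(z)-F_\theta(z)\|.
$$
For generic $\theta$, this supremum is at least $c\operatorname{dist}(\tilde\theta,\theta)$. Near $\theta$ and $\theta^-$, this follows from Lemma A1(a), applied to seven fixed points of $[-1,1]$. On the rest of $\mathcal T$, it follows from Lemma A2, continuity, and compactness. Lemma C1 with $J=0$ completes the proof. ∎

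**Proof of Proposition 4.** Write $F_j(\theta)=\sum_{a+b=j}\Phi_{ab}(\theta)$ for the Taylor coefficients of $F_\theta$, and use the Taylor versions of $\phi_6$ and $\phi_7$. Choose $\theta_0$ generically, so that $A_0\ne0$, the conclusions of Lemmas A1 and B1 hold, and $\phi_6$ and $\chi_2$ have locally constant rank.

On a sufficiently small ball $\mathcal B$, we have $\operatorname{dist}(\tilde\theta,\theta)=\|\tilde\theta-\theta\|$. Injectivity of the derivatives also gives
$$
\|\phi_7(\tilde\theta)-\phi_7(\theta)\|\ge c\|\tilde\theta-\theta\|,\qquad
\|\chi_3(\tilde\theta)-\chi_3(\theta)\|\ge c\|\tilde\theta-\theta\|. \tag{16}
$$

*Upper bounds.* Since $\mathcal B$ is bounded, $\mathcal R(W,\tau)\le C$. This also settles bounded $n$, so assume $n\ge n_0$. By Eq. (12), uniformly for $\omega\in[-1,1]$,
$$
F_{\tilde\theta}(\tau\omega)-F_\theta(\tau\omega)=\sum_{j=0}^6\tau^j\omega^j\{F_j(\tilde\theta)-F_j(\theta)\}+O(\tau^7\|\tilde\theta-\theta\|).
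$$
Equation (15), Lemma B2(a), and Eq. (16) give
$$
\|V_{\tilde\theta(\tau)}-V_{\theta(\tau)}\|\ge\sqrt n\,(c\tau^6-C\tau^7)\|\tilde\theta-\theta\|.
$$
For small $\tau$, this is Eq. (14) with $J=6$, uniformly over $\theta\in\mathcal B$. Lemma C1 proves the upper bound in (a).

If the graph is $\delta$-irregular, apply Eq. (8) to each $n\times n$ block of $U_{\le3}$. Together with Eqs. (13) and (16), this gives
$$
\|V_{\tilde\theta(\tau)}-V_{\theta(\tau)}\|\ge\sqrt n\,(c\tau^3-C\tau^4)\|\tilde\theta-\theta\|.
$$
Lemma C1 with $J=3$ proves (c).

*Lower bounds.* Since $\Phi_{ba}=\Phi_{ab}'$, the map $\chi_2$ takes values in a space of dimension $2d+2K^2=q-K(K-1)/2$. This is less than $q$ for $K\ge2$. The constant rank theorem and Lemma B1(a) give a smooth curve $\theta_u\in\mathcal B$, $0\le u\le u_0$, starting at $\theta_0$, along which $\chi_2$ is constant and
$$
\|A_u-A_0\|\ge cu,\qquad\|\theta_u-\theta_0\|\le Cu. \tag{17}
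$$
The curve does not depend on $n$, $W$, or $\tau$. By Eq. (13), the bound
$$
\|V_{\theta_u(\tau)}-V_{\theta_0(\tau)}\|\le C\sqrt n\,\tau^Ju \tag{18}
$$
holds with $J=3$.

If the graph is regular, then $W=W'$, and Eq. (11) becomes $V_{\theta(\tau)}=\sum_j\tau^jF_j(\theta)\otimes W^j$. For $K\ge6$ we have $6d<q$. The constant rank theorem and Lemma A1(b) give a curve satisfying Eq. (17) along which $F_0,\dots,F_5$ are constant. For this curve, Eq. (18) holds with $J=6$.

In either case, let $\mu_i$ be the eigenvalues of $V_{\theta_0(\tau)}^{-1/2}V_{\theta_u(\tau)}V_{\theta_0(\tau)}^{-1/2}$. They lie in a fixed compact subset of $(0,\infty)$. The Kullback–Leibler divergence between the two distributions is therefore
$$
\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le C\|V_{\theta_u(\tau)}-V_{\theta_0(\tau)}\|^2\le Cn\tau^{2J}u^2.
$$
Take $u=c_1\min\{1,n^{-1/2}\tau^{-J}\}$, with $c_1\le u_0$ small enough that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then shows that, under one of the two distributions, any estimator has error at least $\|A_u-A_0\|/2$ with probability at least $1/4$. Hence
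$$
\mathcal R(W,\tau)\ge\tfrac1{16}\|A_u-A_0\|^2\ge c\min\{1,(n\tau^{2J})^{-1}\}.
$$
The case $J=3$ is the lower bound in (a), and the case $J=6$ is (b). ∎
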